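\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O_P}

\begin{document}
\title{Exact and Efficient Universal Inference\\ with Composite Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Nguyen} used split composite likelihood ratios to obtain confidence sets with coverage at least $1-\alpha$, when only some marginal and conditional distributions of the data are specified. We obtain coverage equal to $1-\alpha$, for every sample size and every joint distribution compatible with the specification, together with asymptotic efficiency. The tool is an explicit randomized recursion that turns composite scores into an exactly standard normal vector, without knowledge of their joint distribution. Under a fourth moment condition, this vector is within $O_P(\log n/\sqrt n)$ of the standardized composite score. In smooth models, a second version locally reproduces the efficient confidence ellipsoid. We also construct confidence sequences whose simultaneous coverage is exactly $1-\alpha$.
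\end{abstract}

\section{Introduction}

Let $X$ take values in a product $\mathbb{X}\subseteq\R^d$ of Borel sets, and suppose that a model specifies finitely many of its marginal and conditional distributions. Component $j$ of the model consists of disjoint sets $A_j,B_j\subseteq\{1,\dots,d\}$, with $A_j\ne\emptyset$, and a density or mass function $p_j(x;\theta)$ for $X_{A_j}$ given $X_{B_j}$, where $\theta\in\Theta\subseteq\R^q$. The component is marginal if $B_j=\emptyset$. Write $\M_\theta$ for the set of all distributions on $\mathbb{X}$ that have these components. This set is often infinite dimensional.

Suppose that $X_1,\dots,X_n$ are independent and identically distributed (IID), with distribution $P^*\in\M_{\theta^*}$. Take weights $w_j\ge0$ that sum to one, and an estimator $\tilde\theta$ computed from the second half of the sample. Building on the universal inference of \citet{WRB}, \citet{Nguyen} showed that the split composite likelihood (CL) ratio
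\[
U_n(\theta)=\prod_{i\le n/2}\prod_j\left[\frac{p_j(X_i;\tilde\theta)}{p_j(X_i;\theta)}\right]^{w_j}
\]
has mean at most one at $\theta^*$. Hence
\begin{equation}\label{eq:old}
\Pr\left(U_n(\theta^*)\le1/\alpha\right)\ge1-\alpha
\end{equation}
for all $n$, with no regularity conditions. That paper also gives the corresponding tests and confidence sequences.

The guarantee (\ref{eq:old}) can be very conservative. Suppose that the components are the $d$ univariate marginals, each $\mathrm{N}(\theta,1)$, with equal weights. The set $\{\theta:U_n(\theta)\le1/\alpha\}$ always contains an interval of half-width $2\sqrt{\log(1/\alpha)/n}$. If the coordinates happen to be independent, this is at least $\sqrt{2d}$ times the asymptotic half-width of the usual sandwich interval \citep{Lindsay,VRF}. A higher power of $U_n$ does not retain the bound on the mean, because $U_n$ is an ordinary likelihood ratio when all the coordinates coincide.

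Later work has reduced the conservativeness of such methods. \citet{Takatsu} studentizes and bias-corrects the split statistic, with an asymptotic guarantee. \citet{PR} improve the split test in finite samples by using Gaffke's rule for combining independent e-values, a rule that also applies to the factors of $U_n$ indexed by $i$. For bounded means, finite-sample valid intervals of asymptotically optimal length are given by \citet{RW}, \citet{AM} and \citet{Ming}. For sub-Gaussian mean vectors, \citet{RM} attain the chi-square ellipsoid in the limit. These finite-sample guarantees are inequalities. The excess coverage depends on the unknown distribution, so an independent coin toss cannot remove it. Exact pivots for null hypotheses generated by finitely many distributions are studied by \citet{ZRW} and \citet{HC}.

In this note, we replace (\ref{eq:old}) by an equality and remove the loss of efficiency. We construct a statistic $Z_n(\theta)$ that is exactly standard normal under every member of $\M_\theta$, for every $n$, and that agrees with the classical standardized score up to an error of nearly optimal order. To our knowledge, no pivot with both properties was previously available for these models. The price is that $Z_n(\theta)$ uses an auxiliary random vector and depends on the order of the data. Both effects vanish asymptotically.

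The construction borrows two ideas. Tilting a measure by mean-zero linear factors is the mechanism of stochastic localization \citep{Eldan}, which \citet{EMZ} use to couple sums of known distribution with Gaussian vectors. Composing one quantile transformation per observation is the mechanism of posterior matching in feedback communication \citep{SF}. A walk that preserves the Gaussian distribution exactly also appears, for a different purpose, in \citet{LSS}.

Section 2 describes the pivot and states our results, and Section 3 proves them. The standard facts that we use are collected in the Appendix.

\section{Main results}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function. Fix a dimension $r$ and a level $\alpha\in(0,1)$. Let $\mathrm{N}_r$ be the standard normal distribution on $\R^r$, and let $c_\alpha$ be the upper $\alpha$ quantile of $\chi^2_r$. Put
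\[
R=4+\log n,\qquad u_i=n-i+1\quad(1\le i\le n).
\]

We first define a map $F(g,\eps)$, for $g,\eps\in\R^r$ with $|\eps|\le1/(2R)$. If $\eps=0$ or $|g|\ge R$, let $F(g,\eps)=g$. Otherwise, write $g=te+y$, where $e=\eps/|\eps|$ and $y\perp e$, and let $\rho=(R^2-|y|^2)^{1/2}$. Then $F(g,\eps)=t'e+y$, where $t'\in(-\rho,\rho)$ solves
\begin{equation}\label{eq:F}
\Phi(t')-|\eps|\left[\varphi(t')-\varphi(\rho)\right]=\Phi(t).
\end{equation}
The left-hand side has derivative $\varphi(t')(1+|\eps|t')>0$ and agrees with $\Phi$ at $\pm\rho$, so the solution exists and is unique.

For a function $f$ of $(x_{A_j},x_{B_j})$, let $\Pi_{j,\theta}f=\int f\,p_j(\cdot;\theta)\,\mathrm{d}x_{A_j}$ be its conditional mean under component $j$. We call $\xi_1(\theta),\dots,\xi_n(\theta)$ \emph{composite increments} if
\begin{equation}\label{eq:xi}
\xi_i(\theta)=\sum_j\left(f_{ij}-\Pi_{j,\theta}f_{ij}\right)(X_i)
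\qquad\text{and}\qquad|\xi_i(\theta)|\le\frac{\sqrt{u_i}}{2R}.
\end{equation}
Here $f_{ij}$ is a bounded $\R^r$-valued function of $(x_{A_j},x_{B_j})$, which may be chosen in any measurable way from $\theta$ and $X_1,\dots,X_{i-1}$.

Draw a seed $G_n\sim\mathrm{N}_r$, independent of the data and common to all $\theta$. Pass through the sample in reverse order, setting
\begin{equation}\label{eq:rec}
G_{i-1}=F\left(G_i,\xi_i(\theta)/\sqrt{u_i}\right),\qquad i=n,\dots,1.
\end{equation}
The pivot and its confidence set are
\[
Z_n(\theta)=G_0\qquad\text{and}\qquad C_n^\alpha=\left\{\theta\in\Theta:|Z_n(\theta)|^2\le c_\alpha\right\}.
\]

We say that the data \emph{follow} $\theta^*$ if the conditional distribution of each $X_i$, given $X_1,\dots,X_{i-1}$, belongs to $\M_{\theta^*}$. This includes IID sampling, and it also allows the unspecified part of the distribution to change with the past.

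\begin{prop}\label{p:exact}
If the data follow $\theta^*$, then $Z_n(\theta^*)\sim\mathrm{N}_r$ for every $n$ and every choice of composite increments. In particular,
\[
\Pr\left(\theta^*\in C_n^\alpha\right)=1-\alpha\qquad\text{for all }\alpha\in(0,1).
\]
\end{prop}

To test $\mathrm{H}_0:\theta^*\in\Theta_0$, we allow a preliminary screening of the parameter space, as in \citet{BB}. Let $\Theta_n$ be any confidence set with coverage at least $1-\delta$, where $0\le\delta<\alpha$. One may take $\Theta_n=\Theta$ with $\delta=0$ or, for IID data, $\Theta_n=\{\theta:U_n(\theta)\le1/\delta\}$. The rule is
\begin{equation}\label{eq:test}
\text{reject }\mathrm{H}_0\text{ if }\quad C_n^{\alpha-\delta}\cap\Theta_n\cap\Theta_0=\emptyset.
\end{equation}
Probabilities of events that involve uncountably many $\theta$ are read as outer or inner probabilities where necessary.

\begin{prop}\label{p:test}
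If the data follow some $\theta^*\in\Theta_0$, then (\ref{eq:test}) rejects with probability at most $\alpha$. If $\Theta_0=\{\theta^*\}$ and $\delta=0$, then this probability equals $\alpha$.
\end{prop}

Exactness alone could be achieved by ignoring the data, so we must show that $Z_n$ retains their information. Let $s_j(x;\theta)=\nabla_\theta\log p_j(x;\theta)$ where this exists, and let it be zero elsewhere. The composite score is $s=\sum_jw_js_j$, where now $\sum_j|w_j|=1$ and negative weights are permitted. The \emph{score increments} are given by (\ref{eq:xi}), with $r=q$ and
\begin{equation}\label{eq:score}
f_{ij}=w_jV_i^{-1/2}s_j\,\ind\left\{|V_i^{-1/2}s_j|\le\frac{\sqrt{u_i}}{4R}\right\},
\qquad
V_i=\frac1i\Big[I+\sum_{l<i}s(X_l;\theta)s(X_l;\theta)^\top\Big].
\end{equation}
They satisfy the bound in (\ref{eq:xi}) in every model.

\begin{prop}\label{p:rate}
Let the data be IID from $P^*\in\M_{\theta^*}$. Suppose that, at $\theta^*$, we have $\Pi_{j,\theta^*}s_j=0$ and $\E|s_j|^4<\infty$ for all $j$, and that $V=\E[ss^\top]$ is nonsingular. Then, with the score increments,
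\[
Z_n(\theta^*)=\frac1{\sqrt n}\sum_{i=1}^nV^{-1/2}s(X_i;\theta^*)+O_P\left(\frac{\log n}{\sqrt n}\right).
\]
\end{prop}

Thus the exact test of $\theta^*$ and the classical sandwich score test make the same decision with probability tending to one, under $P^*$ and under all contiguous alternatives. Only the logarithm in the rate could be improved. Indeed, if $s$ takes the values $\pm1$, then the normalized sum lies on a lattice of spacing $2/\sqrt n$, and no standard normal variable is within $o_P(n^{-1/2})$ of that lattice.

Given the increments, evaluating $Z_n(\theta)$ requires the solution of $n$ monotone scalar equations. The increments require integrals over the coordinates $A_j$ only. Exactness is preserved if these integrals are replaced by averages over fresh draws from $p_j$, since Lemma \ref{l:exact} below needs only bounded martingale differences.

\subsection{Efficient inference}

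A weighted sum of scores need not use all of the information in the components. We now choose the increments more carefully, and allow for nuisance parameters. The data are IID from $P^*$, and the parameter of interest is $K\theta$, for an $r\times q$ matrix $K$ of rank $r$.

A \emph{submodel} is a family $Q_\theta\in\M_\theta$, defined near $\theta^*$, that has $Q_{\theta^*}=P^*$ and is differentiable in quadratic mean at $\theta^*$. Denote its score by $s_Q$. Let $\mathcal H$ be the closed linear span in $L^2(P^*)$ of the functions $f-\Pi_{j,\theta^*}f$, over all $j$ and all bounded functions $f$ of $(x_{A_j},x_{B_j})$. We assume the following.
\begin{itemize}
\item[(A1)] On an open ball about $\theta^*$ contained in $\Theta$, each $p_j(x;\cdot)$ is twice continuously differentiable, and $\int(|\nabla_\theta p_j|+\|\nabla_\theta^2p_j\|)\,\mathrm{d}x_{A_j}\le L(x)$, where $\E L^2<\infty$.
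\item[(A2)] A submodel exists. The coordinatewise projection $s_*$ of its score onto $\mathcal H$ has a nonsingular covariance matrix $\I$.
\item[(A3)] There are estimators $\tilde\theta_m$, based on $X_1,\dots,X_m$, with $\tilde\theta_m-\theta^*=O_P(m^{-1/2})$.
\end{itemize}
We shall see that $s_*$ does not depend on the submodel. Put
\[
\Omega=K\I^{-1}K^\top,\qquad\bar\theta_n=\theta^*+\frac1n\sum_{i=1}^n\I^{-1}s_*(X_i).
\]
By the Cauchy--Schwarz inequality, $\I$ dominates the Godambe information $\E[s_Qs^\top]V^{-1}\E[ss_Q^\top]$ of every composite score $s\in\mathcal H^q$, whatever its weights.

To approximate $s_*$, we use a growing set of moment conditions with a ridge penalty, following \citet{Chamberlain} and \citet{CF}. Enumerate all pairs $(j_l,f_l)$ in which $f_l$ is the indicator of a box with rational endpoints in the coordinates $A_{j_l}\cup B_{j_l}$. For $n\ge2$, let $k=\lceil\log n\rceil$ and $m=\lceil\sqrt n\rceil$. Let $\psi_\theta$ be the vector with entries $f_l-\Pi_{j_l,\theta}f_l$, for $l\le k$, and let $\dot\psi_\theta$ be its $k\times q$ derivative in $\theta$. For matrices $S$ and $D$, define
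\begin{equation}\label{eq:Lambda}
\Gamma=(S+I/k)^{-1}D,\qquad\Lambda_0=K(\Gamma^\top D)^{-1}\Gamma^\top,\qquad\Lambda=(\Lambda_0S\Lambda_0^\top)^{-1/2}\Lambda_0.
\end{equation}
Let $\tilde\Lambda$ be the value of $\Lambda$ when $S$ and $D$ are the averages of $\psi_\theta\psi_\theta^\top$ and $-\dot\psi_\theta$ over $X_1,\dots,X_m$, at $\theta=\tilde\theta_m$. Set $\tilde\Lambda=0$ if it is undefined or if $\sqrt k\|\tilde\Lambda\|>\sqrt m/(2R)$. The \emph{efficient increments} are
\[
\xi_i(\theta)=\tilde\Lambda\psi_\theta(X_i)\,\ind\{m<i\le n-m\}.
\]
These satisfy (\ref{eq:xi}), so Propositions \ref{p:exact} and \ref{p:test} apply whether or not (A1)--(A3) hold. Define
\begin{align*}
\mathbb{B}_n&=\left\{\theta:|\theta-\theta^*|\le(\log n)^{2/3}/\sqrt n\right\},\\
\mathcal E_n(z)&=\left\{\kappa\in\R^r:n(\kappa-K\bar\theta_n)^\top\Omega^{-1}(\kappa-K\bar\theta_n)\le z\right\}.
\end{align*}

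\begin{prop}\label{p:eff}
Assume (A1)--(A3), and use the efficient increments. There are nonrandom matrices $\Omega_n\to\Omega$ such that
\begin{equation}\label{eq:unif}
\sup_{\theta\in\mathbb{B}_n}\left|Z_n(\theta)-\sqrt n\,\Omega_n^{-1/2}K(\bar\theta_n-\theta)\right|=o_P(1).
\end{equation}
Consequently, for each $\eta>0$, with probability tending to one,
\[
\mathcal E_n(c_\alpha-\eta)\subseteq\left\{K\theta:\theta\in C_n^\alpha\cap\mathbb{B}_n\right\}\subseteq\mathcal E_n(c_\alpha+\eta).
\]
\end{prop}

This statement is local. Like other sets based on estimating equations, $C_n^\alpha$ may have remote parts, and the purpose of screening is to remove them. The set $\{\theta:U_n(\theta)\le1/\delta\}$, with $\delta=\alpha/n$, does so whenever its radius about $\theta^*$ is $O_P(\sqrt{\log n/n})$. The screened set $C_n^{\alpha-\delta}\cap\Theta_n$ has coverage between $1-\alpha$ and $1-\alpha+\delta$.

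We next show in what sense $\Omega$ is best possible. Let $\Theta_0=\{\theta:K\theta=K\theta^*\}$. A \emph{local alternative at distance $z$} is a sequence $Q_{\theta^*+h/\sqrt n}$, where $Q$ is a submodel and $|\Omega^{-1/2}Kh|=z$. Let $\pi(z)$ be the probability that a noncentral $\chi_r^2$ variable, with noncentrality $z^2$, exceeds $c_\alpha$.

\begin{prop}\label{p:opt}
Assume (A1)--(A3), and let $z>0$.
\begin{itemize}
\item[(i)] Suppose that $\delta\to0$ and $\Pr(\Theta_n\cap\Theta_0\subseteq\mathbb{B}_n)\to1$. (If $r=q$, then $\Theta_n=\Theta$ and $\delta=0$ suffice.) With the efficient increments, the power of (\ref{eq:test}) tends to $\pi(z)$ under every local alternative at distance $z$.
\item[(ii)] Suppose that some submodel has score $s_*$. Then every sequence of level $\alpha$ tests, randomized or not, has a local alternative at distance $z$ under which the lower limit of its power is at most $\pi(z)$.
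\item[(iii)] A submodel with score $s_*$ exists in each of the following cases:
\begin{itemize}
\item[(a)] the components include the distribution of each coordinate given all the others, and $P^*$ is equivalent to a product measure;
\item[(b)] the components are marginal, $\mathbb{X}$ is finite, and $P^*$ charges every point;
\item[(c)] the components are marginal, and the sets $A_j$ are disjoint.
\end{itemize}
In case (a), $\I$ is the Fisher information of the full likelihood.
\end{itemize}
\end{prop}

The three cases cover Besag's pseudo-likelihood, pairwise likelihoods for categorical data, and independence likelihoods with an unknown copula. The projection argument for specified marginals is related to that of \citet{BRW}. We do not claim that a submodel with score $s_*$ exists for every collection of components.

\subsection{Always-valid inference}

Now let the observations arrive one at a time. Confidence sequences based on CLs are given by \citet{Nguyen} and are studied further by \citet{PSS}. We construct a pivot for the whole sequence of observations.

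Let $n_k=k^5$ for $k\ge0$, and divide the data into the blocks $n_{k-1}<i\le n_k$, of lengths $b_k$. Run (\ref{eq:rec}) on each block with a fresh seed, using $R=4+\log b_k$, $u_i=n_k-i+1$ and the score increments (\ref{eq:score}). The matrix $V_i$ is still computed from all earlier observations. Call the output $Z^{(k)}(\theta)$, and set
\[
W_\theta(n_k)=\sum_{l=1}^k\sqrt{b_l}\,Z^{(l)}(\theta).
\]
Join these values by independent Brownian bridges. The path up to $t_n=\lfloor n^{1/5}\rfloor^5$ is available at time $n$, and $t_n/n\to1$. Using the normal mixture martingale of \citet{RS}, define
\[
M_\theta(t)=(1+t)^{-q/2}\exp\left[\frac{|W_\theta(t)|^2}{2(1+t)}\right],\qquad
D_n^\alpha=\Big\{\theta\in\Theta:\max_{t\le t_n}M_\theta(t)<1/\alpha\Big\}.
\]

\begin{prop}\label{p:seq}
If the data follow $\theta^*$, then $W_{\theta^*}$ is a standard Brownian motion in $\R^q$, and
\[
\Pr\left(\theta^*\in D_n^\alpha\text{ for all }n\right)=1-\alpha.
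\]
Under the assumptions of Proposition \ref{p:rate}, we also have, almost surely,
\[
W_{\theta^*}(t_n)=\sum_{i\le t_n}V^{-1/2}s(X_i;\theta^*)+O\left(n^{2/5}\log^4n\right).
\]
\end{prop}

Any other boundary can be applied to $W_\theta$ in the same way, and it retains its exact Brownian crossing probability.

\section{Proofs}

Our results rest on three lemmas, which do not involve the CL structure. In them, $(\F_i)_{i=0}^n$ is a filtration, and $\xi_i$ is an $\F_i$-measurable vector with $\E[\xi_i|\F_{i-1}]=0$ and $|\xi_i|\le\sqrt{u_i}/(2R)$. The seed $G_n\sim\mathrm{N}_r$ is independent of $\F_n$, and $G_{n-1},\dots,G_0$ are given by (\ref{eq:rec}). Write $\eps_i=\xi_i/\sqrt{u_i}$ and $\beta(g)=g\ind\{|g|<R\}$.

\begin{lem}\label{l:exact}
Each $G_i$ has distribution $\mathrm{N}_r$ and is independent of $\F_i$. Given $\F_i$, the vector $G_{i-1}$ has density $1+\eps_i^\top\beta(g)$ with respect to $\mathrm{N}_r$.
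\end{lem}

\begin{proof}
Fix $\eps\ne0$, and decompose $g\sim\mathrm{N}_r$ as $te+y$. Given $y$, the scalar $t$ is standard normal. If $|y|\ge R$, then $F$ does not move $g$, and $\beta(g)=0$. If $|y|<R$, then $F$ replaces $t$ by $\Psi^{-1}(\Phi(t))$, where
\begin{equation}\label{eq:Psi}
\Psi(t)=\Phi(t)-|\eps|\left[\varphi(t)-\varphi(\rho)\right]\ind\{|t|<\rho\}.
\end{equation}
This is a distribution function with density $\varphi(t)[1+|\eps|t\ind\{|t|<\rho\}]$. Since $|\eps|t=\eps^\top g$, and since $|t|<\rho$ is equivalent to $|g|<R$, the vector $F(g,\eps)$ has density $1+\eps^\top\beta$ with respect to $\mathrm{N}_r$. The same is true when $\eps=0$.

The first assertion holds for $i=n$. If it holds for $i$, then the calculation above gives the conditional density of $G_{i-1}$ given $\F_i$. This density is affine in $\eps_i$, and $\E[\eps_i|\F_{i-1}]=0$. Thus the conditional density of $G_{i-1}$ given $\F_{i-1}$ is one, which is the first assertion for $i-1$.
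\end{proof}

The second lemma is deterministic and uses only the bound on $|\xi_i|$.

\begin{lem}\label{l:step}
If $|G_i|\le R/2$, then $|G_{i-1}-G_i|\le2|\xi_i|/\sqrt{u_i}$ and
\[
\sqrt{u_i}\,G_{i-1}-\sqrt{u_i-1}\,G_i=\xi_i+\frac{(I-\xi_i\xi_i^\top)G_i}{2\sqrt{u_i}}
+O\left(\frac{(1+|\xi_i|^3)(1+|G_i|^2)}{u_i}\right),
\]
where the implied constant is absolute.
\end{lem}

\begin{proof}
Suppose first that $a=|\eps_i|>0$, and use the notation of (\ref{eq:F}) with $g=G_i$. We have $a\le1/8$ and $a|t|\le1/4$. Also $t+2a<\rho$, because $|g|+2a<R$. Put $\Delta=t'-t$ and
\[
\eta=\varphi(\rho)/\varphi(t)=e^{-(R^2-|g|^2)/2}\le e^{-3R^2/8}\le1/n.
\]
By (\ref{eq:F}) and (\ref{eq:Psi}), $\Psi(t')-\Psi(t)=a[\varphi(t)-\varphi(\rho)]$. Division by $\varphi(t)$ gives
\begin{equation}\label{eq:int}
\int_0^\Delta\left[1+a(t+v)\right]e^{-tv-v^2/2}\,\mathrm{d}v=a(1-\eta).
\end{equation}
For $0\le v\le2a$, the integrand is at least $e^{-17/32}$ if $t\ge0$, and at least $\frac34e^{-1/32}$ if $t<0$. Both numbers exceed $1/2$. Hence $0\le\Delta\le2a$, which is the first claim.

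On the same interval, the integrand is $1+t(a-v)+O(a^2(1+t^2))$. With $\omega=a^3(1+t^2)+a\eta$, equation (\ref{eq:int}) becomes
\[
\Delta+\frac t2\left[a^2-(\Delta-a)^2\right]=a+O(\omega).
\]
Since $|\Delta-a|\le a$, this first gives $\Delta-a=O(a^2|t|+\omega)$. It follows that $|t|(\Delta-a)^2\le a|t||\Delta-a|=O(\omega)$, and so $\Delta=a-a^2t/2+O(\omega)$. In vector form,
\[
G_{i-1}-G_i=\eps_i-\tfrac12\eps_i\eps_i^\top G_i+O\left(|\eps_i|^3(1+|G_i|^2)+|\eps_i|/n\right).
\]
This expansion and the first claim are trivial when $\eps_i=0$. To finish, multiply by $\sqrt{u_i}$, and use $u_i\le n$ and $\sqrt u-\sqrt{u-1}=1/(2\sqrt u)+O(u^{-3/2})$.
\end{proof}

\begin{lem}\label{l:err}
Let $\Sigma_i=\E[\xi_i\xi_i^\top|\F_{i-1}]$ and
\[
\lambda_i=\frac{\|\Sigma_i-I\|}{\sqrt{u_i}}+\frac{1+\E[|\xi_i|^4|\F_{i-1}]}{u_i}.
\]
There is a constant $C$, depending only on $r$, such that for all $x>0$ and $y\ge1$,
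\[
\Pr\Big(\Big|\sqrt n\,G_0-\sum_{i=1}^n\xi_i\Big|>x,\ \sum_{i=1}^n\lambda_i\le y\Big)\le C\Big(\frac yx+\frac1n\Big).
\]
\end{lem}

\begin{proof}
The value of $C$ may change from line to line. By Lemma \ref{l:exact},
\[
\Pr\Big(\max_{1\le i\le n}|G_i|>R/2\Big)\le Cne^{-R^2/16}\le C/n.
\]
Outside this event, we sum the expansion of Lemma \ref{l:step}, whose left-hand side telescopes. By the first claim of that lemma, we may replace $G_i$ by $G_{i-1}$ in the middle term. We obtain
\begin{equation}\label{eq:decomp}
\Big|\sqrt n\,G_0-\sum_i\xi_i\Big|\le\Big|\sum_iY_i\Big|+\sum_iY_i',
\end{equation}
where
\[
Y_i=\frac{(I-\xi_i\xi_i^\top)G_{i-1}}{2\sqrt{u_i}},\qquad Y_i'=\frac{C(1+|\xi_i|^3)(1+|G_i|^2)}{u_i}.
\]
Let $\chi_i=\ind\{\lambda_1+\dots+\lambda_i\le y\}$. This is $\F_{i-1}$-measurable, and $\sum_i\chi_i\lambda_i\le y$. Since $G_i\sim\mathrm{N}_r$ is independent of $\F_i$, we have $\E\sum_i\chi_iY_i'\le Cy$.

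To treat the $Y_i$, let $\G_i$ be generated by $\F_i$ and $G_i$. By (\ref{eq:rec}), these $\sigma$-fields increase with $i$, and $Y_i$ is $\G_i$-measurable. For bounded $\F_i$-measurable $H$, Lemma \ref{l:exact} implies
\[
\E[H|\G_{i-1}]=\E\left[H\{1+\eps_i^\top\beta(g)\}\,\middle|\,\F_{i-1}\right]\Big|_{g=G_{i-1}},
\]
as is checked by integrating both sides against $\ind_Af(G_{i-1})$, for $A\in\F_{i-1}$ and bounded $f$. The perturbation satisfies $|\eps_i^\top\beta(g)|\le\min\{1/2,|\xi_i||g|/\sqrt{u_i}\}$. Therefore
\[
\left|\E[Y_i|\G_{i-1}]\right|+\E\left[|Y_i|^2\,\middle|\,\G_{i-1}\right]\le C\lambda_i\left(1+|G_{i-1}|^2\right).
\]
Split $\sum_i\chi_iY_i$ into its predictable part and its martingale part, relative to $(\G_i)$. As $G_{i-1}\sim\mathrm{N}_r$ is independent of $\chi_i\lambda_i$, we get $\E|\sum_i\chi_iY_i|\le C(y+\sqrt y)$. All the $\chi_i$ equal one when $\sum_i\lambda_i\le y$, so (\ref{eq:decomp}) and Markov's inequality complete the proof.
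\end{proof}

\subsection{Proofs of Propositions \ref{p:exact} and \ref{p:test}}

Let $\F_i$ be generated by $X_1,\dots,X_i$. Given $\F_{i-1}$, the function $f_{ij}$ is fixed, and $\Pi_{j,\theta^*}f_{ij}$ is its conditional mean given the coordinates $B_j$ of $X_i$. Hence $\E[\xi_i(\theta^*)|\F_{i-1}]=0$, and Proposition \ref{p:exact} is the case $i=0$ of Lemma \ref{l:exact}.

If $\theta^*\in\Theta_0$, then rejection implies that $\theta^*\notin C_n^{\alpha-\delta}$ or $\theta^*\notin\Theta_n$. The first event has probability $\alpha-\delta$, and the second has probability at most $\delta$. If $\Theta_0=\{\theta^*\}$ and $\delta=0$, then rejection is almost surely equivalent to the first event. \qed

\subsection{Proof of Proposition \ref{p:rate}}

We suppress $\theta^*$. Put $\delta_i=\|V_i-V\|$, so that $\E\delta_i^2=O(1/i)$. By the strong law, $\kappa=\sup_i\|V_i^{-1/2}\|$ is almost surely finite. In this proof, $C$ denotes an almost surely finite random quantity that does not depend on $i$ or $n$. The inverse square root is Lipschitz on symmetric matrices whose eigenvalues have a fixed positive lower bound. Thus
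\begin{equation}\label{eq:V}
\|V_i^{-1/2}-V^{-1/2}\|+\|V_i^{-1/2}VV_i^{-1/2}-I\|\le C\delta_i.
\end{equation}

Let $e_i=V_i^{-1/2}s(X_i)-\xi_i$, $\bar s=\max_j|s_j|$ and $\tau_i=\sqrt{u_i}/(4R)$. Write $\|\cdot\|_p$ for the $L^p(P^*)$ norm in the variable $X_i$, with $V_i$ and $\kappa$ treated as constants. Since $\Pi_js_j=0$,
\[
e_i=\sum_jw_j(\mathrm{id}-\Pi_j)\left[V_i^{-1/2}s_j\ind\{|V_i^{-1/2}s_j|>\tau_i\}\right].
\]
Each $\Pi_j$ is a contraction of $L^p(P^*)$. Hence $\|\xi_i\|_4\le C$ and $\|e_i\|_p\le2\kappa\|\bar s\ind\{\kappa\bar s>\tau_i\}\|_p$. The number of indices with $\tau_i<\kappa\bar s$ is at most $16R^2\kappa^2\bar s^2$. Also, $\|\bar s\ind\{\bar s>\tau\}\|_{4/3}\le\|\bar s\|_4^3/\tau^2$. These two facts give
\[
\sum_i\|e_i\|_2^2\le CR^2,\qquad\|e_i\|_{4/3}\le C\min\{1,R^2/u_i\}.
\]
By H\"older's inequality and (\ref{eq:V}), we have $\|\Sigma_i-I\|\le C(\delta_i+\min\{1,R^2/u_i\})$. The sums $\sum_uu^{-1/2}\min\{1,R^2/u\}$ and $\sum_{u\le n}1/u$ are both $O(R)$. Therefore
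\begin{equation}\label{eq:two}
\sum_i\lambda_i\le C\Big(R+\sum_i\frac{\delta_i}{\sqrt{u_i}}\Big),\qquad
\sum_i\|\xi_i-V^{-1/2}s(X_i)\|_2^2\le C\Big(R^2+\sum_i\delta_i^2\Big).
\end{equation}

The sums $\sum_i(iu_i)^{-1/2}$ are bounded in $n$, so the first quantity in (\ref{eq:two}) is $O_P(\log n)$. Lemma \ref{l:err} then gives $\sqrt nZ_n-\sum_i\xi_i=O_P(\log n)$. The second quantity is $O_P(\log^2n)$, and it is the predictable variation of the martingale $\sum_i[\xi_i-V^{-1/2}s(X_i)]$. That martingale is $O_P(\log n)$, by Lemma \ref{l:mart}(a). \qed

\subsection{Proof of Proposition \ref{p:eff}}

We write $\tO(a_n)$ for $O_P(a_n\log^\nu n)$ with some fixed $\nu$. Put $h=\theta-\theta^*$, $\psi=\psi_{\theta^*}$ and $\dot\psi=\dot\psi_{\theta^*}$. By (A1), Taylor's formula and Fubini's theorem, each entry of $\psi_\theta(x)$ has a gradient in $\theta$ that is bounded by $L(x)$ and is $L(x)$-Lipschitz.

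\medskip\noindent\emph{The weights.} For any submodel, $\int\psi_\theta\,\mathrm{d}Q_\theta=0$. Differentiability in quadratic mean implies differentiability in total variation, and $\psi_\theta$ is bounded. So, for fixed $k$,
\[
0=\E\psi_\theta+\int\psi_\theta\,\mathrm{d}(Q_\theta-P^*)=\left(\E\dot\psi+\E[\psi s_Q^\top]\right)h+o(|h|).
\]
Thus $D:=-\E\dot\psi=\E[\psi s_Q^\top]=\E[\psi s_*^\top]$. As $k$ grows, the entries of $\psi$ span a dense subspace of $\mathcal H$. This shows that $s_*$ does not depend on $Q$.

Let $S=\E[\psi\psi^\top]$, define $\Gamma$, $\Lambda_0$ and $\Lambda$ by (\ref{eq:Lambda}), and put $\Omega_n=\Lambda_0S\Lambda_0^\top$. The matrix $\Gamma$ minimizes
\[
\E|\Gamma^\top\psi-s_*|^2+\operatorname{tr}(\Gamma^\top\Gamma)/k.
\]
Any fixed finite linear combination is eventually a competitor, and its penalty tends to zero. By density, $\Gamma^\top\psi\to s_*$ in $L^2$. It follows that $\Gamma^\top D\to\I$, that $\Lambda_0\psi\to K\I^{-1}s_*$ in $L^2$, and that $\Omega_n\to\Omega$. For large $n$, we have the exact identities
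\[
\Lambda S\Lambda^\top=I,\qquad\Lambda D=\Omega_n^{-1/2}K.
\]

By (A1), (A3) and Chebyshev's inequality, the empirical versions of $S$ and $D$ have errors $\tO(n^{-1/4})$. The norms of $S$ and $D$ are $O(k)$. The first inverse in (\ref{eq:Lambda}) always has norm at most $k$, and the other two inverted matrices have nonsingular limits. Hence $\|\Lambda\|$ is bounded by a power of $\log n$, and $\tilde\Lambda-\Lambda=\tO(n^{-1/4})$. In particular, the probability that $\tilde\Lambda$ is reset to zero tends to zero.

\medskip\noindent\emph{The increments.} The bounds that follow are uniform in $\theta\in\mathbb{B}_n$ and in all indices. The vectors $\zeta_l=\Lambda\psi(X_l)$ are IID, have mean zero and covariance $I$, and are bounded by a power of $\log n$. For $m<l\le n-m$, we have $|\xi_l(\theta)|=\tO(1)$ and
\[
\xi_l(\theta)=\zeta_l+(\tilde\Lambda-\Lambda)\psi(X_l)+\tilde\Lambda\dot\psi(X_l)h+L(X_l)\,\tO(1/n).
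\]
For $m\le i\le n-m$, put $u=n-i$, so that $u\ge\sqrt n$. Apply Lemma \ref{l:mart}(b) to $\psi$ and $\dot\psi+D$, summing backwards from $n-m$. Together with $\sum_lL(X_l)=O_P(n)$, this gives
\begin{equation}\label{eq:sums}
\sum_{l=i+1}^{n-m}\xi_l(\theta)=\sum_{l=i+1}^{n-m}\zeta_l-(u-m)\Omega_n^{-1/2}Kh+\sqrt u\,\tO(n^{-1/4}).
\end{equation}
By the same lemma, the sum of the $\zeta_l$ is $\sqrt u\,O_P(\sqrt{\log n})$. The whole of (\ref{eq:sums}) is therefore $\sqrt u\,O_P((\log n)^{2/3})$.

Let $b=\lceil n^{1/6}\rceil$, and let $T\subseteq(m,n-m]$ be any set of at most $b$ consecutive integers. Hoeffding's inequality and a union bound give $\|\sum_T(I-\zeta_l\zeta_l^\top)\|=\tO(\sqrt b)$. Moreover,
\[
|\xi_l(\theta)-\zeta_l|\le\left[n^{-1/4}+L(X_l)/\sqrt n\right]\tO(1),
\]
and $\sum_TL(X_l)\le[b\sum_{l\le n}L(X_l)^2]^{1/2}=O_P(\sqrt{bn})$. Thus
\begin{equation}\label{eq:blocks}
\Big\|\sum_{l\in T}\left[I-\xi_l(\theta)\xi_l(\theta)^\top\right]\Big\|=\tO(\sqrt b).
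\end{equation}

\medskip\noindent\emph{The recursion.} Note that $G_{n-m}=G_n$ and $G_0=G_m$. Fix $i$ and $\theta$, and suppose that $|G_l|\le R/2$ for all $l>i$. By Lemma \ref{l:step},
\[
\sqrt u\,G_i=\sqrt m\,G_n+\sum_{l=i+1}^{n-m}\xi_l+\frac12\sum_{l=i+1}^{n-m}(I-\xi_l\xi_l^\top)\frac{G_l}{\sqrt{u_l}}+\tO(1).
\]
The vector $G_l/\sqrt{u_l}$ has norm at most $R/\sqrt{u_l}$, and it changes by $u_l^{-1}\tO(1)$ in one step. Split the last sum into consecutive blocks of $b$ terms, starting from $l=n-m$, with a possibly shorter final block. Since $m\ge b$, there are at most $u/b$ blocks, and $u_l\ge pb$ on the $p$th block. Replace $G_l/\sqrt{u_l}$ by its first value on that block, and use (\ref{eq:blocks}). The block then contributes $(p^{-1/2}+b/p)\tO(1)$. The total is $(\sqrt{u/b}+b)\tO(1)=\sqrt u\,\tO(n^{-1/12})$. Hence
\begin{equation}\label{eq:G}
G_i=\sqrt{m/u}\,G_n+\frac1{\sqrt u}\sum_{l=i+1}^{n-m}\xi_l(\theta)+\tO(n^{-1/12}).
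\end{equation}

The random constants in these bounds do not depend on $i$ or $\theta$, and they bound the right-hand side of (\ref{eq:G}) by $O_P((\log n)^{2/3})=o_P(R)$. On a single event whose probability tends to one, the supposition therefore implies that $|G_i|\le R/2$. Backward induction establishes (\ref{eq:G}) for all $i$ and $\theta$ on that event.

Now take $i=m$, and use (\ref{eq:sums}) and the $L^2$ convergence of $\Lambda_0\psi$. Since $(n-2m)/\sqrt{n-m}=\sqrt n+O(1)$, we obtain (\ref{eq:unif}). The upper inclusion follows at once. For the lower inclusion, write $\kappa\in\mathcal E_n(c_\alpha-\eta)$ as $K\theta$, where $\theta=\theta^*+K^\top(KK^\top)^{-1}(\kappa-K\theta^*)$. These points are uniformly within $O_P(n^{-1/2})$ of $\theta^*$, so they lie in $\mathbb{B}_n$ with probability tending to one, and (\ref{eq:unif}) applies. \qed

\subsection{Proof of Proposition \ref{p:opt}}

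Let $\Delta_n=\sqrt n\,\Omega^{-1/2}K(\bar\theta_n-\theta^*)$, which converges in distribution to $\mathrm{N}_r$ under $P^*$.

(i) With probability tending to one, $\theta^*\in\Theta_n\cap\Theta_0\subseteq\mathbb{B}_n$. By (\ref{eq:unif}), we have $Z_n(\theta)=\Delta_n+o_P(1)$ uniformly on $\Theta_0\cap\mathbb{B}_n$. Thus, with probability tending to one, the test rejects if and only if $|\Delta_n|^2>c_\alpha$. By Lemma \ref{l:lecam}, the same holds under a local alternative. Since $\E[s_*s_Q^\top]=\I$, the limit of $\Delta_n$ under that alternative is $\mathrm{N}(\Omega^{-1/2}Kh,I)$.

(ii) Use the submodel with score $s_*$, and take $h=\I^{-1}K^\top\Omega^{-1/2}v$, where $|v|=z$. Then $\Omega^{-1/2}Kh=v$ and $h^\top\I h=z^2$. Let $T_n\in[0,1]$ be the tests. Along a subsequence, $(T_n,n^{-1/2}\sum_is_*(X_i))$ converges in distribution under $P^*$. Denote the resulting limit of $(T_n,\Delta_n)$ by $(T,\Delta)$, so that $\E T\le\alpha$. By Lemma \ref{l:lecam}, the power along this subsequence tends to $\E[T\exp(v^\top\Delta-z^2/2)]$, for every $v$.

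The average of the exponential over the sphere $|v|=z$ is an increasing function of $|\Delta|$. By the Neyman--Pearson lemma, the average limiting power is largest for $T=\ind\{|\Delta|^2>c_\alpha\}$, in which case it equals $\pi(z)$. So the limiting power is at most $\pi(z)$ for some $v$.

(iii) Take any submodel $Q$, and let $g=s_Q-s_*$. The coordinates of $g$ have mean zero and are orthogonal to $\mathcal H$.

In case (a), orthogonality says that $g$ equals its conditional mean given all coordinates but the $j$th, for every $j$. Since $P^*$ is equivalent to a product measure, Fubini's theorem shows that $g$ is almost surely constant. Hence $g=0$ and $s_*=s_Q$.

In cases (b) and (c), orthogonality says that $\E[g|X_{A_j}]=0$ for every $j$. Write $h=\theta-\theta^*$. In case (b), the measure $Q_\theta-(h^\top g)P^*$ is a probability measure for small $h$. It has the required marginals, and its score is $s_*$.

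In case (c), let $\ell_h$ be the density of the absolutely continuous part of $Q_\theta$ with respect to $P^*$, and let $E_h=\{\ell_h\ge1/2,\ |h||g|\le1/4\}$. We have $\sqrt{\ell_h}=1+h^\top s_Q/2+o(|h|)$ in $L^2(P^*)$. Since $s_Q$ and $g$ are square integrable, it follows that $P^*(E_h^c)=o(|h|^2)$. The measure $\nu_h=Q_\theta-(h^\top g)\ind_{E_h}P^*$ is nonnegative, and dominated convergence gives
\[
\sqrt{\mathrm{d}\nu_h}-\sqrt{\mathrm{d}Q_\theta}
=-\frac{h^\top g\,\ind_{E_h}}{\sqrt{\ell_h}+\sqrt{\ell_h-h^\top g}}\sqrt{\mathrm{d}P^*}
=-\frac12h^\top g\sqrt{\mathrm{d}P^*}+o(|h|)
\]
in $L^2$. The marginal of $\nu_h$ on $A_j$ differs from the required one by at most $|h|\E[|g|\ind_{E_h^c}]=o(|h|^2)$ in total variation.

Normalize $\nu_h$, and then correct each block $A_j$ by a maximal coupling with its required marginal. The blocks are disjoint, so these corrections do not interfere with one another. The result is a member of $\M_\theta$ within $o(|h|^2)$ of $\nu_h$ in total variation, and hence within $o(|h|)$ in Hellinger distance. These distributions form a submodel with score $s_Q-g=s_*$. \qed

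\subsection{Proof of Proposition \ref{p:seq}}

Apply Lemma \ref{l:exact} to block $k$, including all earlier data and seeds in the initial $\sigma$-field. It shows that $Z^{(k)}(\theta^*)$ has distribution $\mathrm{N}_q$ and is independent of the earlier outputs. The values $W_{\theta^*}(n_k)$ therefore have the joint distribution of Brownian motion at the times $n_k$, and the bridges complete them to a Brownian motion.

The process $M_{\theta^*}$ is a continuous positive martingale that starts at one. It tends to zero, by the law of the iterated logarithm. By optional stopping, it reaches $1/\alpha$ with probability exactly $\alpha$. This proves the coverage statement.

For the approximation, note that (\ref{eq:two}) holds on every block, with a common $C$ and with $R=O(\log k)$. The law of the iterated logarithm gives $\delta_i^2=O(\log i/i)$ almost surely. Thus, almost surely, the sum of the $\lambda_i$ over block $k$ is $O(\log k)$, and is eventually at most $\log^2k$. Apply Lemma \ref{l:err} with $y=\log^2k$ and $x=k\log^4k$. The resulting bounds are summable in $k$. By the Borel--Cantelli lemma,
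\[
W_{\theta^*}(n_k)-\sum_{i\le n_k}\xi_i=O(k^2\log^4k)\qquad\text{almost surely}.
\]
By (\ref{eq:two}), the martingale $\sum_{i\le n_k}[\xi_i-V^{-1/2}s(X_i)]$ has predictable variation $O(k\log^2k)$. It is therefore $O(k\log^2k)$ almost surely, by Lemma \ref{l:mart}(a). Substituting $k=n_k^{1/5}$ completes the proof. \qed

\section*{Appendix}

\subsection*{Technical requirements}

The two lemmas below record standard results in the form in which we use them.

\begin{lem}\label{l:mart}
(a) Let $(M_n)$ be a square integrable vector martingale with $M_0=0$, and let $\langle M\rangle_n=\sum_{i\le n}\E[|M_i-M_{i-1}|^2|\F_{i-1}]$. For $x,y>0$,
\[
\Pr(|M_n|>x)\le y/x^2+\Pr(\langle M\rangle_n>y).
\]
Moreover, $|M_n|=O(1+\langle M\rangle_n)$ almost surely.

(b) If $Y_1,\dots,Y_n$ are IID vectors with mean zero, then for $x>0$,
\[
\Pr\Big(\max_{v\le n}v^{-1/2}\Big|\sum_{l\le v}Y_l\Big|>x\Big)\le\frac{(1+\log n)\,\E|Y_1|^2}{x^2}.
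\]
\end{lem}

\begin{lem}\label{l:lecam}
Let $Q$ be a submodel, let $\I_Q=\E[s_Qs_Q^\top]$, and fix $h\in\R^q$. The $n$-fold products of $Q_{\theta^*+h/\sqrt n}$ are contiguous to those of $P^*$. Suppose that $(T_n,n^{-1/2}\sum_is_Q(X_i))$ converges in distribution to $(T,Y)$ under $P^*$. Then, for bounded continuous $f$, the mean of $f(T_n)$ under $Q_{\theta^*+h/\sqrt n}$ tends to
\[
\E\left[f(T)\exp\left(h^\top Y-h^\top\I_Qh/2\right)\right].
\]
\end{lem}

The inequality in Lemma \ref{l:mart}(a) follows from Chebyshev's inequality, applied to the martingale stopped just before $\langle M\rangle$ exceeds $y$. For the almost sure statement, see \citet[Secs.~12.13--12.14]{Williams}. Part (b) is the H\'ajek--R\'enyi inequality, in the submartingale form of \citet{Chow}. Lemma \ref{l:lecam} combines Theorems 6.6 and 7.2 of \citet{vdV}.

\begin{thebibliography}{99}

\bibitem[Austern \& Mackey(2022)]{AM}
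Austern, M. \& Mackey, L. (2022). Efficient concentration with Gaussian approximation. arXiv:2208.09922.

\bibitem[Berger \& Boos(1994)]{BB}
Berger, R. L. \& Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association}, 89, 1012--1016.

\bibitem[Bickel et al.(1991)]{BRW}
Bickel, P. J., Ritov, Y., \& Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Annals of Statistics}, 19, 1316--1346.

\bibitem[Carrasco \& Florens(2000)]{CF}
Carrasco, M. \& Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory}, 16, 797--834.

\bibitem[Chamberlain(1987)]{Chamberlain}
Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 305--334.

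\bibitem[Chow(1960)]{Chow}
Chow, Y. S. (1960). A martingale inequality and the law of large numbers. \emph{Proceedings of the American Mathematical Society}, 11, 107--111.

\bibitem[Eldan(2013)]{Eldan}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis}, 23, 532--569.

\bibitem[Eldan et al.(2020)]{EMZ}
Eldan, R., Mikulincer, D., \& Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Annals of Probability}, 48, 2494--2524.

\bibitem[He \& Cheng(2026)]{HC}
He, H. \& Cheng, G. (2026). Asymptotically lossless exact and pivotal e-values. arXiv:2609.27923.

\bibitem[Lindsay(1988)]{Lindsay}
Lindsay, B. G. (1988). Composite likelihood methods. \emph{Contemporary Mathematics}, 80, 221--239.

\bibitem[Liu et al.(2022)]{LSS}
Liu, Y. P., Sah, A., \& Sawhney, M. (2022). A Gaussian fixed point random walk. In \emph{Innovations in Theoretical Computer Science}.

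\bibitem[Ming et al.(2026)]{Ming}
Ming, J., Ramdas, A., Shen, Y., Wang, R., \& Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

\bibitem[Nguyen(2020)]{Nguyen}
Nguyen, H. D. (2020). Universal inference with composite likelihoods. arXiv:2009.00848.

\bibitem[Pace et al.(2023)]{PSS}
Pace, L., Salvan, A., \& Sartori, N. (2023). Confidence sequences with composite likelihoods. \emph{Canadian Journal of Statistics}, 51, 877--896.

\bibitem[Pull \& Ramdas(2026)]{PR}
Pull, Y. \& Ramdas, A. (2026). Gaffke likelihood ratio test and universal inference. arXiv:2612.37368.

\bibitem[Ramdas \& Martinez-Taboada(2026)]{RM}
Ramdas, A. \& Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

\bibitem[Robbins \& Siegmund(1970)]{RS}
Robbins, H. \& Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41, 1410--1429.

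\bibitem[Romano \& Wolf(2000)]{RW}
Romano, J. P. \& Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Annals of Statistics}, 28, 756--778.

\bibitem[Shayevitz \& Feder(2011)]{SF}
Shayevitz, O. \& Feder, M. (2011). Optimal feedback communication via posterior matching. \emph{IEEE Transactions on Information Theory}, 57, 1186--1222.

\bibitem[Takatsu(2025)]{Takatsu}
Takatsu, K. (2025). On the precise asymptotics of universal inference. arXiv:2503.14717.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Varin et al.(2011)]{VRF}
Varin, C., Reid, N., \& Firth, D. (2011). An overview of composite likelihood methods. \emph{Statistica Sinica}, 21, 5--42.

\bibitem[Wasserman et al.(2020)]{WRB}
Wasserman, L., Ramdas, A., \& Balakrishnan, S. (2020). Universal inference. \emph{Proceedings of the National Academy of Sciences}, 117, 16880--16890.

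\bibitem[Williams(1991)]{Williams}
Williams, D. (1991). \emph{Probability with Martingales}. Cambridge University Press.

\bibitem[Zhang et al.(2024)]{ZRW}
Zhang, Z., Ramdas, A., \& Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. \emph{Annals of Statistics}, 52, 2241--2267.

\end{thebibliography}
\end{document}
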